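# BELADY'S ANOMALY IN DECOMPOSITION ALGORITHMS FOR BOUND-CONSTRAINED SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Zhou, Zhao and Shi proposed two decomposition algorithms for bound-constrained support vector machines (SVMs) and observed that larger working sets need fewer iterations. We show that this cannot be made a theorem, even when subproblems are solved exactly. For any finite list of working set parameters there is a sample size $l$ with the following property. For each small duality gap tolerance $\varepsilon$, every table of iteration counts with entries in $(l,1/\varepsilon]$ occurs exactly, for both algorithms, on an open set of training sets with the linear kernel. For even parameters and ties broken by index, such tables also occur with the Gaussian kernel. Changing the first-in first-out inheritance rule is no cure, as long as the policy keeps as many free indices as fit. On a single training set, under all such policies, any chosen parameters reach the exact optimum within $l$ iterations while the others need $\Omega(1/\varepsilon)$. This order is optimal for a fixed sample size and the scaling used.

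**Keywords:** decomposition algorithm, support vector machine, working set size, Belady's anomaly, lower bound

## 1 Introduction

Consider samples $\mathbf x_1,\dots,\mathbf x_l$ with labels $y_i\in\{-1,1\}$, a Mercer kernel $K$ and a parameter $C>0$. The bound-constrained SVM [2, 3] penalizes the bias together with the weights. Its dual is

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad \text{s.t.}\quad 0\le\alpha_i\le C,\tag{1}$$

where $Q_{ij}=y_iy_j(K(\mathbf x_i,\mathbf x_j)+1)$. A decomposition algorithm repeatedly minimizes $f$ over a small working set of variables.

Niu, Zhou, Zhao and Shi [1] form a working set of size $n_B$ from $n_N$ new indices, chosen by a first-order or a second-order rule. The other indices are inherited from the previous working set in first-in first-out (FIFO) order, as in [4]. They prove that both algorithms converge. From experiments with $n_B=10,20,\dots,1280$ they conclude that the iteration count falls as $n_B$ grows, and they suggest exploiting larger working sets through better inner solvers. Their Table 2 contains one exception: on the webpage data, the first-order count rises from 245 to 1410 when $n_B$ goes from 640 to 1280. We ask what can be guaranteed about this dependence when the inner solver is perfect.

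The theory we know of gives upper bounds. List and Simon [5] bound the iterations of general decomposition algorithms by $O(1/\varepsilon)$. Dünner, Parnell and Jaggi [6] analyze a block rule closely related to the first-order rule. Nutini, Laradji and Schmidt [7] prove finite termination of greedy block methods when the blocks are large and the solution is sparse enough. These results do not compare two runs on the same data.

More memory is known to do harm in other settings. Belady, Nelson and Shedler [8] found that FIFO paging can make more faults with more page frames. Fornai and Iványi [9] showed that the ratio is unbounded as the memory grows. For fixed memory sizes, however, it stays bounded [10], and policies such as least-recently-used remove the anomaly [11]. Embree [12] gave linear systems on which restarted GMRES gets slower with a longer cycle. The form of our first theorem is borrowed from Greenbaum, Pták and Strakoš [13], who prescribed the convergence curve of GMRES.

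We prove that the anomaly in SVM training is worse than in paging. With the working set parameters and the sample size fixed, the whole table of iteration counts can be prescribed within the range $(l,1/\varepsilon]$ (Theorem 1). Finite termination, and linear rates close to 1, can also be prescribed (Theorem 2). The anomaly persists under every inheritance policy that keeps as many free indices as fit (Theorem 3), and there it has the largest possible order in $\varepsilon$ for our scaling (Proposition 1). These are worst-case results for the linear kernel, in exact arithmetic and from a fixed initial working set.

Section 2 describes the algorithms and constructs the training sets. Section 3 determines the iteration counts. Section 4 carries the prescribed tables over to the Gaussian kernel for even parameters, and Section 5 concludes.

## 2 The Algorithms and the Training Sets

### 2.1 The decomposition framework

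Let $F=Q\alpha-\mathbf 1$ and $I_i=[\max\{-1,-\alpha_i\},\min\{1,C-\alpha_i\}]$. The two rules of [1] use

$$\ell_i=\min_{d\in I_i}F_id,\qquad q_i=\min_{d\in I_i}\big(F_id+\tfrac12Q_{ii}d^2\big).$$

We measure accuracy by the duality gap

$$\operatorname{gap}(\alpha)=\sum_i\max\{F_i\alpha_i,\ F_i(\alpha_i-C)\}\ \ge\ f(\alpha)-f^*.$$

A *setting* is a pair $(n_B,n_N)$ with $1\le n_N\le n_B$.

**Algorithm 1** (the framework of [1], with a duality gap test)

- **Step 0.** Set $\alpha=0$ and $\mathcal B=\{1\}$.
- **Step 1.** Minimize (1) exactly over the variables in $\mathcal B$. This counts as one iteration.
- **Step 2.** Stop if $\operatorname{gap}(\alpha)\le\varepsilon C$.
- **Step 3.** *Select* the $n_N$ indices with the smallest $\ell_i$ (first-order rule) or the smallest $q_i$ (second-order rule). Form the next $\mathcal B$ from these and at most $n_B-n_N$ other indices *inherited* from the current $\mathcal B$. Return to Step 1.

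An index is *free* if $0<\alpha_i<C$. An inheritance policy is *admissible* if it inherits as many free indices as possible. It may otherwise be arbitrary, and may use randomness or knowledge of the whole problem.

The policy of [1], which we call *FIFO*, is admissible. Among free indices it prefers those that have spent the fewest consecutive iterations in $\mathcal B$, and it fills any remaining places with indices at a bound. Ties may be broken arbitrarily, except in Section 4.

### 2.2 A normalized problem

For a positive definite matrix $G$ we consider

$$\min_{a\in[0,1]^l}\ \Phi(a)=\tfrac12a^TGa-3\cdot\mathbf 1^Ta.\tag{2}$$

Choose any labels and put $Q=G/(3C)$. If $C\le1$ is small enough, the matrix $(y_iy_jQ_{ij}-1)$ is positive definite, so it is the Gram matrix of points $\mathbf x_i\in\mathbb R^l$. With the linear kernel and $\alpha=Ca$, problem (1) then has $f=(C/3)\Phi$.

Call $r=-\nabla\Phi$ the *residual*. The *room* of index $i$ is $\delta_i=1-a_i$ if $r_i\ge0$, and $\delta_i=a_i$ otherwise. Define

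$$\lambda^1_i=|r_i|\delta_i,\qquad \lambda^2_i=\max_{0\le d\le\delta_i}\big(|r_i|d-\tfrac12G_{ii}d^2\big),\qquad\Gamma=\sum_i\lambda_i^1.$$

Since $C\le1$, the two rules select the largest *scores* $\lambda^1_i$ and $\lambda_i^2$, respectively. The algorithm stops when $\Gamma\le3\varepsilon$.

### 2.3 The construction

Fix a list $\Sigma$ of $m$ distinct settings, and let $N$ be its largest $n_B$. Let $g\ge\max\{2N,64\}$ be a common multiple of its values of $n_N$. The integer

$$z=Nn_N+(n_B-n_N)$$

determines the setting. Number the settings so that $z_1<\dots<z_m$, and put $z_{m+1}=z_m+1$.

The problem has one *trap* for each setting. A trap consists of two nearly interchangeable groups of samples. It is solved at once if the first group is selected first, and slowly if the second is. The other samples, called *controls*, measure $z$ and reverse the order in the corresponding trap.

**Traps.** Trap $j$ has groups $U_j,V_j$ with variables $u^j,v^j\in[0,1]^g$. Its parameters are $t_j\in(0,t_0]$, $w_j=1-t_j$ and $\chi_j\in\{0,1\}$. Put

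$$e^j=(\mathbf 1-u^j,\ v^j),\qquad E_j=\tfrac12(e^j)^TM_je^j,\qquad M_j=\begin{pmatrix}\Theta&-w_j\Theta\Pi\\-w_j\Theta\Pi&\Theta\end{pmatrix},$$

where $\Theta=\operatorname{diag}(\theta)$. There are two variants.

- *Paired traps:* $\Pi=I$ and $1\ge\theta_1>\dots>\theta_g>\max_jw_j$.
- *Averaged traps:* $\Pi=\mathbf 1\mathbf 1^T/g$ and $\theta=\mathbf 1$.

**Controls.** The detectors $D$, the probes $P$ and the switches $S_1,\dots,S_{m+1}$ are groups of size $g$. The gate $H$ has size $n_H$, a multiple of $g$. For a small $\eta>0$ let

$$\xi=\sum_{i\in D}(a_i-1+\eta),\qquad\pi=\sum_{i\in P}a_i,\qquad\sigma_j=\sum_{i\in S_j}a_i,\qquad h=\frac1{n_H}\sum_{i\in H}a_i,$$

and $Z=N\pi+\xi/\eta$. Fix $0.5=\beta_0>\beta_1>\dots>\beta_{m+1}=0.4$ and define

$$\begin{aligned}\Psi={}&\sum_{i\in D}(a_i-1+\eta)^2+\sum_{i\in P\cup H\cup\bigcup_jS_j}\big(\tfrac14a_i^2-1.1a_i\big)+\eta\Big(\pi^2-\sum_{i\in P}a_i^2-\pi-3\pi\xi\Big)\\&-\eta^3\sum_{j=1}^{m+1}\big(Z-z_j+\tfrac12\big)\sigma_j+h\Big(\beta_0\pi+\sum_{j=1}^{m+1}\beta_j\sigma_j\Big)\\&+\sum_{j=1}^m\Big(E_j+3\chi_jt_j\,\frac{\sigma_j-\sigma_{j+1}}g\,\theta^Tu^j\Big).\end{aligned}$$

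Write $\Psi=\frac12a'^TG'a'-b^Ta'+\text{const}$, where $a'$ collects the variables introduced so far. For small $\eta$ and $t_0$ we have $0<b_i\le2$ and $\frac12\le G'_{ii}\le2$.

To obtain the linear term of (2), add a last group of controls, the loaders $L$. It contains index 1 and has size $n_L\equiv1\pmod g$. With $\bar a_L$ the mean of its variables, set

$$\Phi=\sum_{i\in L}\big(\tfrac14a_i^2-3a_i\big)+\bar a_L\,(3\cdot\mathbf 1-b)^Ta'+\tfrac12a'^TG'a'-3\cdot\mathbf 1^Ta'.$$

Let $G$ be the Hessian of $\Phi$. When $\bar a_L=1$, the functions $\Phi$ and $\Psi$ differ by a constant.

The constants are chosen in this order: $\eta$ small, $n_H$ large, $n_L$ large, and $t_0<\min\{\eta^2,0.1\}$ small. Each depends only on $\Sigma$ and its predecessors. In particular, the total number $l$ of variables depends only on $\Sigma$.

## 3 Analysis of the Iteration Counts

**Lemma 1.** *The matrix $G$ is positive definite.*

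*Proof.* Split a vector $a$ into its control part $c$ and its trap parts $\omega_j=(u^j,v^j)$. The control block of $G$ has diagonal entries at least $\frac12$. Its off-diagonal part has norm $O(\eta)+O(n_H^{-1/2})+O(n_L^{-1/2})$, so this block contributes at least $\frac14\|c\|^2$ to $a^TGa$.

Since $\Pi$ is an orthogonal projection and $\theta_i,w_j\ge\frac12$, the block of trap $j$ contributes at least

$$\tfrac12t_j\|\omega_j\|^2+\tfrac14\|\Pi(u^j+v^j)\|^2 .$$

The loaders meet this trap through the term

$$\bar a_L\big[(3\cdot\mathbf 1-\theta)^T\Pi(u^j+v^j)+t_j\theta^Tv^j\big],$$

and the switches meet it through entries of size $O(t_j)$. Its cross terms are therefore bounded in absolute value by

$$\|c\|\Big(O(n_L^{-1/2})\,\|\Pi(u^j+v^j)\|+O(t_j)\,\|\omega_j\|\Big).$$

For large $n_L$ and small $t_0$, the cross terms of all traps are at most half the sum of the positive terms. $\square$

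So the construction gives a training set with $C\le1$ and $CQ_{ii}\le\frac23$. When $\bar a_L=1$, the residuals are

$$\begin{aligned}D:&\quad 2(1-\eta-a_i)+3\eta\pi+\eta^2\textstyle\sum_j\sigma_j,\\P:&\quad1.1-\tfrac12a_i+\eta\big(1-2(\pi-a_i)+3\xi\big)+N\eta^3\textstyle\sum_j\sigma_j-\beta_0h,\\S_j:&\quad1.1-\tfrac12a_i+\eta^3\big(Z-z_j+\tfrac12\big)-\beta_jh+O(t_0),\\H:&\quad1.1-\tfrac12a_i-\big(\beta_0\pi+\textstyle\sum_j\beta_j\sigma_j\big)/n_H,\\U_j:&\quad\theta_i\big(1-u^j_i-w_j(\Pi v^j)_i-3\chi_jt_j(\sigma_j-\sigma_{j+1})/g\big),\\V_j:&\quad\theta_i\big(w_j-w_j(\Pi u^j)_i-v_i^j\big).\end{aligned}\tag{3}$$

The term $O(t_0)$ vanishes while all $u^j$ are zero.

For use in Section 4 we carry along a third score. Let $\lambda_i^0=0$ if $i$ is a control with $a_i=1$, and $\lambda^0_i=|r_i|$ otherwise.

**Lemma 2.** *Run setting $k$ with an admissible policy and any of the three scores. The first selections are, in order:*

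1. *the remaining loaders;*
2. *the detectors;*
3. *$n_N$ probes;*
4. *$S_1,\dots,S_k$, and then $H$;*
5. *all groups $U_j$, except $U_k$ if $\chi_k=1$, and then $V_k$ if $\chi_k=1$;*
6. *$S_{m+1},\dots,S_{k+1}$, and then the remaining probes;*
7. *the detectors that were not inherited in phase 3.*

*The number $J$ of these selections is less than $l$ and does not depend on $\theta$ or the $t_j$. After phase 6 all $e^j$ vanish, except that $e^k=(\mathbf 1,w_k\mathbf 1)$ if $\chi_k=1$. After phase 7 all controls equal 1 and remain there. Before that, $\Gamma\ge3\eta^2$.*

*Proof.* Loaders have positive residual everywhere in the box. By (3), so do probes, switches and gate variables once $\bar a_L=1$, and detectors once also $\pi\ge1$. Such a variable is set to 1 whenever it lies in the working set.

Subproblem solutions are unique by Lemma 1, so it suffices to check the optimality conditions. Every group selected in phases 1–6 has size divisible by $n_N$.

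*Phase 1.* After the first iteration $\bar a_L>0$. The unselected loaders have residual 3 and diagonal entry $\frac12$. All non-loaders have residual in $(0,3)$ and diagonal entry at least $\frac12$, hence smaller scores.

From now on $\bar a_L=1$. Up to errors $O(\eta)+O(1/n_H)+O(t_0)$, variables that are still zero have the following scores.

| Variable | $\lambda^0$ and $\lambda^1$ | $\lambda^2$ |
|---|---|---|
| detector | $2$ | $1$ |
| gate variable, or probe or switch while $h=0$ | $1.1$ | $0.85$ |
| trap variable whose opposite group is zero | $1$ | $0.5$ |
| probe ($j=0$) or member of $S_j$ when $h=1$ | $1.1-\beta_j$ | $0.85-\beta_j$ |

A detector with value $1-\eta$ has scores $O(\eta)$.

*Phase 2.* The detectors come next. They do not interact with each other, and each takes the value $1-\eta$. They are free, whereas the loaders are at a bound. By admissibility and $g\ge N$, the last working set of this phase consists of $n_B$ detectors.

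*Phase 3.* Probes, switches and gate variables have equal diagonal entries, so those at zero are ranked by their residuals. Now $\xi=\pi=0$. The probes have residual $1.1+\eta$ and the other two kinds at most $1.1$. Thus $n_N$ probes are selected and $n_B-n_N$ detectors are inherited. All of them move to 1, which gives $Z=z_k$. The other detectors are outside the working set and stay at $1-\eta$.

*Phase 4.* The remaining probes have residual at most $1.1-\eta+O(\eta^2)$. The unselected members of $S_j$ have residual at least $1.1+\eta^3/2$ if $j\le k$ and $h=0$, and at most $1.1-\eta^3/2$ if $j>k$. For large $n_H$, the unselected gate variables have residual in $(1.1-\eta^3/2,\,1.1]$. Increasing $h$ only lowers the residuals of probes and switches. This gives the stated order.

*Phase 5.* Now $h=1$, so the traps rank first. Also, $\sigma_j-\sigma_{j+1}$ equals $g$ for $j=k$ and 0 otherwise. If $j\ne k$ or $\chi_j=0$, an unselected member of $U_j$ has residual $\theta_i$. Since $\theta_i>\max_jw_j$, these variables outrank all other trap variables. They move to 1, and the residuals in the corresponding $V_j$ fall to 0.

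If $\chi_k=1$, the members of $V_k$ have residual $\theta_iw_k$, and those of $U_k$ have residual at most $\theta_i(1-3t_k)$ in absolute value. The inequality $\theta_iw_k^2>w_k^3\ge1-3t_k$ shows that $V_k$ outranks $U_k$ in all three scores. Its variables move to $w_k$. From then until phase 7, the residuals in $U_k$ are $O(t_0)$.

*Phase 6.* The order follows from the last row of the table. It ensures $\sigma_j\le\sigma_{j+1}$ for $j\ne k$. Hence the selected $u$-variables keep a nonnegative residual, and stay at 1 if inherited. The selected $v$-variables keep residual 0.

*Phase 7.* The detectors at $1-\eta$ have residual at least $3\eta$ and room $\eta$. Their scores are at least $2\eta^2$, while all other scores are at most $2t_0<2\eta^2$. They are selected and move to 1.

Counting gives $J=l-1-(m-1)g-(n_B-n_N)$. Until phase 7 ends, some control has $\lambda_i^1\ge3\eta^2$. $\square$

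After phase 6 the traps interact with no other variable that can still move. A trap with $e^j=0$ is optimal and stays so. If $\chi_k=0$, the run therefore reaches the exact optimum within $l$ iterations.

If $\chi_k=1$, the rest of the run minimizes $E_k$ over the members of trap $k$ in each working set. This may begin in the last iteration of phase 7, if the detectors do not fill it.

**Lemma 3.** *Take paired traps with $\chi_k=1$, and run setting $k$ with FIFO and any of the three scores. Write $w=w_k$. After phase 7 the selections visit the pairs $(u_i^k,v_i^k)$ cyclically in the order $i=1,\dots,g$. If $p=n_N(\tau-1)-J\ge0$, then after $\tau$ iterations*

$$\Gamma=2E_k=\Gamma_p:=(1-w^2)\sum_{i=1}^g\theta_iw^{2p_i},\tag{4}$$

*where $p_i\le p/g+1$ is the number of visits to pair $i$ among the first $p$ visits.*

*Proof.* Minimizing over one member of a pair replaces its entry of $e^k$ by $w$ times the entry of the other member. Start from $(1,w)$ and update the members alternately. After $p_i$ updates the entries are $w^{p_i}$ and $w^{p_i+1}$. The member with the smaller entry has residual 0, and the other has scores

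$$\lambda^0=\theta_iw^{p_i}(1-w^2),\qquad\lambda^1=\theta_iw^{2p_i}(1-w^2),\qquad\lambda^2=\tfrac12\theta_iw^{2p_i}(1-w^2)^2.$$

The $\theta_i$ are decreasing and lie in $(w,1]$. Each score therefore ranks the pairs by fewest visits, and then by smallest $i$. This proves the lemma as long as no working set contains both members of a pair.

We check that condition by induction. List the selections from trap $k$, beginning with $V_k$ in phase 5. This list runs cyclically through the pairs, and its terms are free once updated. A selected term has positive score, so it was not in the preceding working set.

Whenever FIFO inherits a term, it also inherits all younger free indices. So if a term is still in the working set, then so are all terms selected in later iterations. There are fewer than $n_B$ of these, and fewer than $n_N$ other terms were selected together with it. The working set thus meets trap $k$ only within the last $2N$ terms of the list. These belong to different pairs because $g\ge2N$. $\square$

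**Lemma 4.** *In the situation of Lemma 3, suppose that for all three scores every run stops after exactly $T$ iterations, with $\Gamma<3\varepsilon$. Let $G^\nu\to G$, and run setting $k$ with FIFO on problem (2) for $G^\nu$. Rank the indices by one of the following:*

*(a) the score $\lambda^1$ or $\lambda^2$ of the perturbed problem;*

*(b) numbers in $[0,\psi(|r_i|)]$ that equal $\psi(|r_i|)$ if $\delta_i\ge d_\nu$ and vanish if $\delta_i=0$. Here $d_\nu\downarrow0$, and $\psi$ is continuous and strictly increasing with $\psi(0)=0$.*

*Then, for all large $\nu$, every run stops after exactly $T$ iterations.*

*Proof.* Otherwise take a subsequence of runs that fail, and continue each to $T$ iterations if necessary. We may assume that they all have the same selected and inherited indices in these iterations. Solutions of strictly convex box-constrained quadratic programs depend continuously on the data. The iterates therefore converge to those that the same working sets produce for $G$. We show by induction that this limit run follows Lemmas 2 and 3.

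A variable that is free in the limit is free for large $\nu$. A control that equals 1 in the limit had positive residual when it was last in the working set, so it equals 1 exactly for large $\nu$. The two proofs used the policy only to count the inherited detectors in phases 2 and 3, and to order the free terms of trap $k$. Both arguments thus apply unchanged.

It remains to check the selections. In case (a) the scores are continuous, so the selected indices have the largest scores in the limit.

In case (b), consider the indices whose limiting $\lambda^0$ is at least the $n_N$-th largest. By the proofs above, they have nonzero residual and positive room, so their ranking numbers tend to $\psi(\lambda^0_i)$. For every other index the upper limit is at most $\psi(\lambda^0_i)$. Hence the selection is valid for $\lambda^0$.

In the limit run, $\Gamma>3\varepsilon$ before iteration $T$ and $\Gamma<3\varepsilon$ after it. Continuity of $\Gamma$ gives a contradiction. $\square$

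**Theorem 1.** *For every list $\Sigma$ of $m$ distinct settings there are $l$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $T_1,\dots,T_m$ be any integers with $l<T_k\le1/\varepsilon$. Then there are $C\le1$ and a nonempty open set of training sets of $l$ points in $\mathbb R^l$, with the linear kernel and $CQ_{ii}\le1$, on which Algorithm 1 with FIFO takes exactly $T_k$ iterations in setting $k$. This holds for every $k$ and both rules.*

*Proof.* Let $\varepsilon_0=t_0$. Use paired traps with all $\chi_k=1$, and fix decreasing $\theta_i\in(1-\varepsilon/g,1]$. We choose each $t_k$ in $[\varepsilon/g,8\varepsilon/g]$, which is compatible with Section 2.3.

Put $p=n_N(T_k-1)-J$ and $p'=p-n_N$. Then $0\le p'<p\le g/(2\varepsilon)$. Regard $\Gamma_p<\Gamma_{p'}$ as continuous functions of $t_k$. At $t_k=\varepsilon/g$ both are at most $2t_kg=2\varepsilon$. At $t_k=8\varepsilon/g$ both are at least

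$$t_kg\,w_k^{2p/g+3}\ \ge\ 8\varepsilon\,w_k^{4/\varepsilon}\ \ge\ 8\varepsilon(1-32/g)\ \ge\ 4\varepsilon.$$

For some $t_k$ their average is therefore $3\varepsilon$, and then $\Gamma_p<3\varepsilon<\Gamma_{p'}$. The choices for different $k$ are independent, because (4) involves no other $t_j$.

The run cannot stop before the end of phase 7, since $\varepsilon<\eta^2$. Afterwards $\Gamma$ decreases according to (4), so the run stops at iteration $T_k$. Finally, $G=3CQ$ depends continuously on the samples, and Lemma 4(a) gives the open set. $\square$

With $\varepsilon=0$, the stopping test is the exact one analyzed in [1]. Theorems 1 and 2 of that paper allow both finite and infinite runs. Either case can be assigned to each setting.

**Theorem 2.** *For every $\Sigma$ there are $l$ and $\rho_0\in(0,1)$ such that any $\rho_1,\dots,\rho_m\in\{0\}\cup[\rho_0,1)$ are realized by a training set of size $l$ with the linear kernel, in the following sense. Run setting $k$ with FIFO, either rule and $\varepsilon=0$. If $\rho_k=0$, the run stops within $l$ iterations. Otherwise it never stops, and its iterates satisfy $(f(\alpha^{(\tau)})-f^*)^{1/\tau}\to\rho_k$.*

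*Proof.* Take $\rho_0=(1-t_0)^{2/g}$ and paired traps. If $\rho_k=0$, let $\chi_k=0$ and $t_k=t_0$. Otherwise let $\chi_k=1$ and $w_k=\rho_k^{g/(2n_N)}$, with the $n_N$ of setting $k$. The claims follow from Lemma 2 and (4), since $f-f^*=(C/3)E_k$ after phase 7. $\square$

Paired traps exploit FIFO: a policy that kept one member of a pair until the other arrived would solve that pair at once. Averaged traps leave no such escape.

**Theorem 3.** *For every $\Sigma$ there are $l$, $t_0>0$ and $A$ with the following property. Declare any subset of the settings fast, and give each other setting $k$ a number $t_k\in(0,t_0]$. There is a training set of size $l$, with the linear kernel, $C\le1$ and $CQ_{ii}\le1$, on which the following hold for both rules and every admissible policy.*

*(a) In a fast setting, the exact optimum is reached within $l$ iterations.*

*(b) In any other setting $k$, for every $0<\varepsilon\le t_k/3$, the number $T$ of iterations satisfies*

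$$\frac1{5t_k}\ln\frac{t_k}\varepsilon\ \le\ T\ \le\ \frac A{t_k}\ln\frac{t_k}\varepsilon.$$

*Proof.* Use averaged traps. Take $\chi_k=0$ and $t_k=t_0$ for fast settings, and $\chi_k=1$ otherwise. Part (a) follows from Lemma 2. For (b), drop the index $k$. The run does not stop before the end of phase 7, because $\varepsilon<\eta^2$.

The matrix $M\succeq tI$ has nonpositive off-diagonal entries. Its principal submatrices therefore have nonnegative inverses [14]. Initially $e=(\mathbf 1,w\mathbf 1)$ and $Me\ge0$. Unconstrained minimization over a block $B$ gives

$$e'_B=e_B-M_{BB}^{-1}(Me)_B=-M_{BB}^{-1}M_{BB^c}\,e_{B^c}.$$

Hence $0\le e'\le e$ and $Me'\ge0$. The bounds thus never alter a subproblem solution, and after phase 7 we have $\Gamma=e^TMe$.

For the lower bound, let $\mu$ and $\mu'$ be the smallest entries of $e$ and $e'$. If $\mu'<\mu$, then $\mu'$ is attained in $B$ and equals $w$ times the mean of $e'$ over the opposite group. At least half of that group lies outside $B$, since $g\ge2N$. Consequently

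$$\mu'\ge w(\mu+\mu')/2,\qquad\text{and so}\qquad\mu'\ge(1-2t)\mu .$$

Initially $\mu=w\ge1-2t$, and at most $T-1$ iterations act on the trap after phase 6. At termination,

$$3\varepsilon\ge\Gamma\ge t\|e\|^2\ge2gt(1-2t)^{2T}.$$

The lower bound follows from $-\ln(1-2t)\le2.5t$.

For the upper bound, consider any iteration after phase 7. The first-order rule selects an index with $(Me)_ie_i\ge\Gamma/(2g)$. As $e_i^2\le\Gamma/t$, this index has $(Me)_i^2\ge t\Gamma/(4g^2)$. The second-order rule selects the largest $(Me)_i$, which obeys the same bound.

Minimizing over that coordinate alone lowers $\Gamma=e^TMe$ by $(Me)_i^2$, and the full subproblem does at least as well. Each iteration thus multiplies $\Gamma$ by at most $1-t/(4g^2)$. Since $\Gamma\le2gt$ after phase 7,

$$T\le l+1+\frac{4g^2}t\ln\frac{gt}\varepsilon .$$

This has the stated form because $\ln(t/\varepsilon)>1$. $\square$

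Taking $t_k=3\varepsilon$ makes every slow setting need at least $1/(15\varepsilon)$ iterations. For example, all odd sizes $n_B\le N$ with $n_N=1$ can be fast while all even ones are slow, under every admissible policy.

No example with this scaling and a fixed sample size can have a larger order in $\varepsilon$. The argument is standard (compare [5]), and we include it for completeness.

**Proposition 1.** *Suppose $C\le1$, $CQ_{ii}\le1$ for all $i$, and $0<\varepsilon\le1$. With either rule, any setting and any policy, Algorithm 1 stops within $5l^2/\varepsilon$ iterations.*

*Proof.* Let $\Delta_\tau=(f(\alpha^{(\tau)})-f^*)/C\le l$ and $\zeta_\tau=\operatorname{gap}(\alpha^{(\tau)})/C\ge\Delta_\tau$. For $\tau\ge1$, the best first-order index has $|\ell_i|/C\ge\zeta_\tau/l$. Moving it by a fraction $s$ of its room lowers $\Delta_\tau$ by at least $s\zeta_\tau/l-s^2/2$. The best second-order index does at least as well. Hence

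$$\Delta_\tau-\Delta_{\tau+1}\ge\tfrac12\min\{\zeta_\tau/l,1\}^2\ge\Delta_\tau^2/(2l^2),$$

which gives $\Delta_\tau\le2l^2/\tau$. Let $\tau=\lceil2l^2/\varepsilon\rceil$. If $\zeta_\tau,\dots,\zeta_{2\tau-1}$ all exceeded $\varepsilon$, then $\tau\varepsilon^2/(2l^2)<2l^2/\tau$, a contradiction. $\square$

## 4 Extension to the Gaussian Kernel

The experiments in [1] use $K(\mathbf x,\mathbf x')=e^{-\gamma\|\mathbf x-\mathbf x'\|^2}$ and even working set sizes. We reach this kernel by the familiar device of mirroring the samples, which makes the bias vanish.

**Theorem 4.** *Suppose all $n_B$ and $n_N$ in $\Sigma$ are even, the first working set is $\{1,2\}$, and ties are broken by smallest index. There are $l'$ and $\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and all integers $l'<T_k\le1/\varepsilon$, there are $\gamma$, $C$ and a training set of size $l'$ on which Algorithm 1, with the Gaussian kernel, FIFO and either rule, takes exactly $T_k$ iterations in setting $k$.*

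*Proof.* Let $G$ be the matrix from the proof of Theorem 1 for the halved settings $(n_B/2,n_N/2)$, the counts $T_k$ and the tolerance $\varepsilon/2$. Write $G_{ij}=\varphi_i^T\varphi_j$. Take $l'=2l$ samples: $\varphi_i$ with label $+1$ and index $2i-1$, and its *twin* $-\varphi_i$ with label $-1$ and index $2i$. These points are distinct, so $Q$ is positive definite. Put $C=1/(12\gamma)$.

If both twins have multiplier $Ca_i$ for every $i$, both have gradient $\frac13(G^\gamma a)_i-1$, where

$$G^\gamma_{ij}=e^{-\gamma(G_{ii}+G_{jj})}\,\frac{\sinh(2\gamma G_{ij})}{2\gamma}\ \longrightarrow\ G_{ij}\qquad(\gamma\to0).$$

Twins then have equal scores. Since they are adjacent and the parameters are even, they are selected together and inherited together. Uniqueness of the subproblem solution keeps their multipliers equal. The run is therefore a FIFO run on (2) for $G^\gamma$ in the halved setting. Its gap is $2C\Gamma/3$, so it stops when $\Gamma\le3\varepsilon/2$.

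Every diagonal entry of $Q$ equals 2. The ranking numbers $-\ell_i$ and $-q_i$ thus satisfy Lemma 4(b), with $d_\nu=1/C$ and

$$\psi(r)=r/3\qquad\text{or}\qquad\psi(r)=\max_{0\le d\le1}\big(rd/3-d^2\big),$$

respectively. The counts are $T_k$ for all small $\gamma$. $\square$

## 5 Conclusions and Future Work

For the algorithms of [1], iteration counts in the range $(l,1/\varepsilon]$ at different working set parameters obey no general relation, once the sample size is large enough and $\varepsilon$ is small. They need not be monotone or unimodal, even approximately. Exact inner solvers do not prevent the anomaly, and neither does another admissible inheritance policy. A proof of the trend seen in experiments must therefore use properties of the data.

Our training sets are much larger than the working sets, and they become ill-conditioned as $\varepsilon\to0$. We leave open how small $l$ can be, whether Theorem 3 holds for the Gaussian kernel, and whether the expected count is monotone in $n_B$ for natural random data.
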